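# Which Distribution Shifts Can Be Corrected? A Characterization through Multi-Source Double-Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting corrects a distribution shift when the ratios between testing and training distributions are known. Usually only a model for these ratios is available, and it is unclear which models allow a correction from unlabeled testing instances. This paper answers that question for any number of sources and arbitrary classes of weights that depend on instances and labels. We assume finitely many labels, independent samples with random domain membership, and classifiers of finite Natarajan dimension. If the distribution of instances is unrestricted, test risks can be estimated uniformly exactly when a combinatorial *confounding dimension* is finite at every scale for some cap on the weights. This dimension determines the sample size up to a polynomial. A version of the characterization covers concave moment conditions, such as those used under label shift. The upper bound is attained by a minimax risk classifier that checks many double-weightings at once. For covariate shift with weights bounded above and below, we show that sources can be jointly sufficient although each is insufficient alone. We also give a problem with $S$ sources that our classifier solves with polynomially many samples, while any single weighting chosen without the labels needs exponentially many to estimate the risk.

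## 1 Introduction

A classifier is often trained on several sources, none of which follows the testing distribution. The standard remedy weights each training sample by a density ratio. Segovia-Martín et al. (2023; 2025) showed how to weight the testing instances as well. Their double-weighting framework treats covariate, label, and multi-source shifts in a common way, and lets each source serve a different part of the testing distribution.

The risk bounds for this framework use weights computed from the true distributions. Estimating the weights is a separate problem, which has been addressed for each type of shift in turn, and it is sometimes unsolvable. Even under covariate shift with bounded ratios, the required sample size can grow with the number of possible instances (Ben-David & Urner, 2012). Appendix A discusses prior work in more detail.

This paper determines which prior knowledge about a shift is enough to estimate test risks. The knowledge may concern the weights, the labels, or relations among the sources, and the classes involved need not be convex. We show that there is only one obstacle: a long sequence of instances on which two explanations produce almost the same observations and different test errors. When no such sequence exists, a controlled number of double-weightings separates every two explanations that disagree about the risk.

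Our contributions are the following.

1. We introduce the confounding dimension and use it to characterize the correctable models when the distribution of instances is unrestricted or subject to a concave moment condition. Our bounds are polynomial in the numbers of sources and labels (Section 3).

2. For multi-source covariate shift with weights in $[1/B,B]$, we bound the excess risk in terms of sets that every weight class shatters in two pieces. If these sets have bounded size at all scales, the rate is $n^{-1/2}$ up to logarithms for every fixed number of sources. For binary classes of finite VC dimension that contain the constants, learning is possible exactly when, at each scale, the sets shattered by all weight classes have bounded size (Sections 4.1 and 4.2).

3. We prove an exponential separation, for risk estimation, between our method and every weighted empirical risk whose weights are computed without the labels (Section 4.3).

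The results concern sample sizes. We do not claim computational efficiency, and the general upper and lower bounds differ by a polynomial.

**Notation.** We write $[S]=\{1,\dots,S\}$, and $\operatorname{conv}A$ for the convex hull of $A$. The symbol $C$ denotes absolute constants, and $C_B,c_B$ denote positive constants that depend only on $B$. The notation $\tilde O$ hides logarithmic factors. The growth function $\Pi_{\mathcal H}(n)$ is the largest number of labelings that a class $\mathcal H$ produces on $n$ instances.

## 2 Preliminaries

This section describes the sampling model, the estimation problem, and the classifiers used in the paper.

### 2.1 Problem setup

Let $\mathcal X$ be a countable set of instances and $\mathcal Y$ a finite set of at least two labels. There are $S$ sources, and we set $k=(S+1)|\mathcal Y|$. Each sample has a domain $z\in\{0,1,\dots,S\}$, where $z=0$ is the testing domain.

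A *mechanism* is a conditional distribution $q(z,y|x)$. The data are $n$ independent samples with $x\sim\mu$ and $(z,y)\sim q(\cdot|x)$. The learner sees $x$ and $z$, and sees $y$ only if $z\neq0$. Let $\pi_z$ be the probability of domain $z$, and let $\mathrm p_{\rm te},\mathrm p_1,\dots,\mathrm p_S$ be the distributions within the domains. The weight of source $s$ is

$$w_s(x,y)=\frac{q(0,y|x)}{q(s,y|x)}=\frac{\pi_0\,\mathrm p_{\rm te}(x,y)}{\pi_s\,\mathrm p_s(x,y)}.$$

A *shift model* consists of an arbitrary nonempty class $\mathcal Q$ of mechanisms and, for each $q\in\mathcal Q$, a convex set $\mathcal M_q$ of allowed marginals $\mu$. The model is *distribution-free* if every marginal is allowed.

**Covariate, label, and joint shifts.** Conditions $w_s\in\mathcal W_s$ define a class of mechanisms for any classes $\mathcal W_s$ of functions of $(x,y)$. Covariate shift corresponds to functions of $x$, and label shift to functions of $y$. Assumptions on the label distribution can be included in $\mathcal Q$ in the same way.

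**Moment conditions.** Let $g$ take values in a Euclidean unit ball, and let $G$ be concave and 1-Lipschitz. For $\sigma>0$, the sets

$$\mathcal M_q=\big\{\mu:\ G\big(\mathbb E_\mu\,g(q(\cdot|x))\big)\ge\sigma\big\}\tag{1}$$

are convex. For example, let $\eta$ be the vector of label probabilities at $x$ in a source. Taking $g=\eta\eta^{\rm T}$ and $G$ the smallest eigenvalue gives the kind of identifiability condition used under label shift.

**Correctable models.** Let $\mathcal H$ be a class of classifiers with finite Natarajan dimension $d_{\mathcal H}$, so that $\log\Pi_{\mathcal H}(n)=\tilde O(d_{\mathcal H})$. We define

$$R(h)=\mathbb P\{z=0,\ h(x)\ne y\}=\pi_0R_{\rm te}(h),$$

where $R_{\rm te}$ is the usual test error. The factor $\pi_0$ can be estimated by counting, and including it lets us state the general results without support assumptions. The minimax estimation error is

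$$\mathrm{Err}_n=\inf_{\hat R}\ \sup_{q\in\mathcal Q,\ \mu\in\mathcal M_q}\ \mathbb E\sup_{h\in\mathcal H}|\hat R(h)-R(h)|.$$

The model is *correctable* if $\mathrm{Err}_n\to0$.

### 2.2 Minimax risk classifiers

A minimax risk classifier (MRC) minimizes the largest risk over an uncertainty set built from the data (Mazuelas et al., 2023). Here the uncertainty set $\mathcal U$ is a subset of $\mathcal Q$, and

$$\hat R_q(h)=\frac1n\sum_{l=1}^n\sum_{y\ne h(x_l)}q(0,y|x_l),\qquad \hat R(h)=\sup_{q\in\mathcal U}\hat R_q(h),\qquad h^{\mathcal U}\in\arg\min_{h\in\mathcal H}\hat R(h).$$

If $\mathcal U$ is empty, we set $\hat R=0$.

### 2.3 Novelty with respect to existing double-weighting methods

Segovia-Martín et al. (2025) select one pair of weight functions for each source and intersect the resulting constraints. We keep the intersection of constraints, but use a whole list of weightings. No member of the list has to be accurate for the entire model. It is enough that each *pair* of mechanisms is served by some member. This weaker requirement is what allows the upper bound to hold whenever the lower bound fails.

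## 3 Unified Double-Weighting Framework for Unknown Shifts

This section defines the confounding dimension, constructs the MRC, and presents the upper and lower bounds.

### 3.1 Confounded instances

A *block* is a tuple $\mathbf x=(x_1,\dots,x_b)$ of instances. A mechanism $q$ *admits* the block if its empirical distribution belongs to $\mathcal M_q$. Blocks serve only to handle restrictions on the marginal. In a distribution-free model we can take $b=1$.

The *profile* of $q$ on $\mathbf x$ is the probability vector $q[\mathbf x]\in\mathbb R^{bk}$ with entries $q[\mathbf x](j,z,y)=q(z,y|x_j)/b$. For $a\in\mathbb R^{bk}$, the *observable part* $Oa$ has the entries $a(j,s,y)$ for $s\in[S]$, together with the sums $\sum_y a(j,0,y)$. The loss of $h$ is

$$\ell_{h,\mathbf x}(a)=\sum_{j=1}^b\sum_{y\ne h(x_j)}a(j,0,y).$$

Both maps are linear, and both $\|Oa\|_1$ and $|\ell_{h,\mathbf x}(a)|$ are at most $\|a\|_1$.

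**Definition 3.1.** Let $\gamma\in(0,1]$ and $L\ge1$. Blocks $\mathbf x_1,\dots,\mathbf x_d$, not necessarily distinct, are *$(\gamma,L)$-confounded* if there are $h\in\mathcal H$ and finite nonempty sets $A_i,A_i'\subseteq\{q[\mathbf x_i]:q\in\mathcal Q\}$ with two properties.

- **(C1)** For every $(a_1,\dots,a_d)$ in $\prod_iA_i$ or in $\prod_iA_i'$, some $q\in\mathcal Q$ admits all the blocks and satisfies $\|q[\mathbf x_i]-a_i\|_1\le\gamma/L$ for every $i$.
- **(C2)** For every $i$, there are $\bar a_i\in\operatorname{conv}A_i$ and $\bar a_i'\in\operatorname{conv}A_i'$ with
$$\ell_{h,\mathbf x_i}(\bar a_i-\bar a_i')\ge\gamma+L\,\|O(\bar a_i-\bar a_i')\|_1 .$$

The *confounding dimension* $d_b(\gamma,L)$ is the supremum of the lengths of confounded sequences of blocks of size $b$.

The definition combines two causes of failure. With singletons and one repeated block, it describes two mechanisms that the observations barely distinguish. With larger sets, it also describes shattering: the model can vary so freely that a sample reveals only local averages.

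### 3.2 MRC learning using many double-weightings

Let $n=mb$ and divide the samples into $m$ consecutive blocks $\mathbf x_1,\dots,\mathbf x_m$.

**Weighted statistics.** A *double-weighting* $\phi$ gives each sample $l$ a testing weight $\alpha_l$ and training weights $\beta_{s,l}(y)$, all in $[-L,L]$. Its statistic is

$$\tau_\phi=\frac1n\sum_{l:\,z_l\ne0}\beta_{z_l,l}(y_l)-\frac1n\sum_{l:\,z_l=0}\alpha_l .$$

Let $\phi_i$ collect the numbers $\beta_{s,l}(y)$ and $-\alpha_l$ of block $i$. Given the instances, the expectation of $\tau_\phi$ under $q$ is

$$\mathbb E_q\tau_\phi=\frac1m\sum_{i=1}^m\phi_i^{\rm T}O\,q[\mathbf x_i].$$

**Theorem 3.2.** *Suppose $d=d_b(\gamma,L)<\infty$, and let*

$$V=C(bk)^4\,d\,\log^2(3nL/\gamma).$$

*For any $n$ instances and any $h\in\mathcal H$, there is a list $\mathcal C_h$ of at most $e^V$ double-weightings with the following property. For all $q,q'\in\mathcal Q$, some $\phi\in\mathcal C_h$ satisfies*

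$$\ell_{h,\mathbf x_i}\big(q[\mathbf x_i]-q'[\mathbf x_i]\big)\le5\gamma+\phi_i^{\rm T}O\big(q[\mathbf x_i]-q'[\mathbf x_i]\big)\tag{2}$$

*on all but at most $V$ of the blocks admitted by both mechanisms. Given the model and the parameters, the list depends only on the instances and their labels under $h$.*

*Proof.* See Appendix B. ∎

**Uncertainty set.** Let $\mathcal C=\bigcup_h\mathcal C_h$, so that $|\mathcal C|\le\Pi_{\mathcal H}(n)e^V$. Given $\delta\in(0,1/2]$ and $\rho\ge0$, set

$$\lambda=L\sqrt{\frac{2\log(6|\mathcal C|/\delta)}n},\qquad\bar\rho=\rho+\sqrt{\frac{\log(3/\delta)}m}.$$

We use the uncertainty set

$$\mathcal U=\big\{q\in\mathcal Q:\ |\mathbb E_q\tau_\phi-\tau_\phi|\le\lambda\ \text{ for all }\phi\in\mathcal C,\ \text{ and $q$ admits at least $(1-\bar\rho)m$ blocks}\big\}.\tag{3}$$

### 3.3 Generalization bounds and lower bounds

**Theorem 3.3.** *Suppose $d_b(\gamma,L)<\infty$, the true mechanism belongs to $\mathcal Q$, and it admits a block drawn from $\mu^b$ with probability at least $1-\rho$. Let $\mathcal U$ be given by (3), and let*

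$$\Delta=5\gamma+6L\rho+CL\sqrt{\frac{b\,\big(V+\log(\Pi_{\mathcal H}(n)/\delta)\big)}n}.$$

*With probability at least $1-\delta$,*

$$\sup_{h\in\mathcal H}|\hat R(h)-R(h)|\le\Delta\qquad\text{and}\qquad R(h^{\mathcal U})\le\inf_{h\in\mathcal H}R(h)+2\Delta .$$

*Proof.* See Appendix B. ∎

In a distribution-free model, the theorem applies with $b=1$ and $\rho=0$. The next result holds for all estimators, whether or not they use weights.

**Theorem 3.4.** *Let $n\ge1/\gamma$ and $L\ge20n$. If $d_b(\gamma,L)\ge100n^2$ for some $b$, then $\mathrm{Err}_n\ge\gamma/3$.*

*Proof.* See Appendix B. ∎

**Corollary 3.5.**

*(i) A distribution-free model is correctable if and only if, for every $\gamma$, some $L$ satisfies $d_1(\gamma,L)<\infty$.*

*(ii) For such a model, let $D$ be the least integer with $D\ge1/\gamma$ and $d_1(\gamma,20D)<100D^2$. Then $\mathrm{Err}_n\ge\gamma/3$ whenever $1/\gamma\le n<D$. Conversely, the MRC estimates all risks within $6\gamma$, with probability at least $1-\delta$, from*

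$$\tilde O\big(D^2(k^4D^2+d_{\mathcal H})/\gamma^2\big)$$

*samples.*

*(iii) The models (1) are correctable for all $\sigma>0$ if and only if, for every $\sigma$ and $\gamma$, some $L$ satisfies $\sup_b d_b(\gamma,L)<\infty$ in the model with parameter $\sigma$.*

*Proof.* If a model is correctable, choose $n\ge1/\gamma$ with $\mathrm{Err}_n<\gamma/3$. Theorem 3.4 gives $d_b(\gamma,20n)<100n^2$ for every $b$. This proves necessity in (i) and (iii).

Sufficiency in (i) follows from Theorem 3.3 with $\delta=1/n$, letting $n\to\infty$ and then $\gamma\to0$. Part (ii) follows from Theorem 3.4 with $L=20n$ and Theorem 3.3 with $L=20D$.

For sufficiency in (iii), let the truth satisfy (1) with parameter $\sigma$, and use the MRC of the model with parameter $\sigma/2$. Chebyshev's inequality allows $\rho=4/(b\sigma^2)$. Choose $b$ with $L\rho\le\gamma$, discard fewer than $b$ samples so that $b$ divides $n$, and proceed as in (i). ∎

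## 4 Multi-Source Covariate Shift with Unknown Weights

This section specializes the framework to covariate shift. Each $\mathcal W_s$ is an arbitrary nonempty class of functions $\mathcal X\to[1/B,B]$. The mechanisms satisfy $q(0,y|x)=w_s(x)\,q(s,y|x)$ with $w_s\in\mathcal W_s$. The marginal and the label distribution are unrestricted.

### 4.1 Generalization bounds

A finite set $U$ is *$t$-shattered* by $\mathcal W$ if there are levels $c(x)$ such that, for all signs $\epsilon\in\{\pm1\}^U$, some $w\in\mathcal W$ satisfies $\epsilon(x)(w(x)-c(x))\ge t$ on $U$. We use two dimensions.

- $\mathrm{sim}(t)$ is the largest size of a set that is $t$-shattered by every $\mathcal W_s$.
- $\mathrm{spl}(t)$ is the largest size of a set that, for every $s$, is a union of two sets $t$-shattered by $\mathcal W_s$.

Intersecting the $S$ splits gives $\mathrm{sim}(t)\le\mathrm{spl}(t)\le2^S\,\mathrm{sim}(t)$.

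**Theorem 4.1.** *For every $t\in(0,1]$ with $\mathrm{spl}(t)<\infty$, the parameters of the MRC can be chosen so that the following holds. With probability at least $1-\delta$, both $(S+1)\sup_h|\hat R(h)-R(h)|$ and $R_{\rm te}(h^{\mathcal U})-\inf_hR_{\rm te}(h)$ are at most*

$$C_B\left(t+S\sqrt{\frac{k^4\,\mathrm{spl}(t)\log^2(2nS/t)+\log(\Pi_{\mathcal H}(n)/\delta)}n}\right).$$

**Theorem 4.2.** *Let $\mathcal Y=\{\pm1\}$, let $\mathcal H$ contain both constant classifiers, and let $t\in(0,1]$. Suppose that a positive integer $N\le\mathrm{sim}(t)$ satisfies $N/\log^2(2N)\ge C_BS^5n^2/t$. Then every learner, even one whose output is outside $\mathcal H$, has expected excess test error at least $t/(4B^3)$ for some distribution in the model.*

*Proofs.* See Appendix C. ∎

### 4.2 Complementary information among sources

Under the assumptions on $\mathcal Y$ and $\mathcal H$ in Theorem 4.2, the two theorems show that the minimax excess test error tends to zero exactly when $\mathrm{sim}(t)<\infty$ for all $t>0$. This condition can hold when every individual class shatters arbitrarily large sets.

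For example, let $\mathcal X=\mathbb Q^2$ and $B>1$. Let $\mathcal W_1$ contain the weights that are nondecreasing in both coordinates. Let $\mathcal W_2$ contain those that are nondecreasing in the first coordinate and nonincreasing in the second. At a fixed scale, each class shatters arbitrarily large antichains of its order, so neither source suffices alone.

Along a $t$-shattered chain, consecutive levels differ by at least $2t$, so the chain has at most $B/(2t)$ points. An antichain of the first order is a chain of the second. Dilworth's theorem therefore gives $\mathrm{sim}(t)\le(B/2t)^2$. Theorem 4.1 with $t=n^{-1/4}$ shows that the two sources together give excess error $\tilde O(n^{-1/4})$.

### 4.3 Limitations of a single weighting

A *single-weighting estimator* has the form

$$\tilde R(h)=\omega_0+\sum_{l:\,z_l\neq0}\omega_l\,\mathbf 1\{h(x_l)\ne y_l\}.\tag{4}$$

The real coefficients $\omega_l$ may depend arbitrarily on the model, on $h$, and on all pairs $(x_1,z_1),\dots,(x_n,z_n)$. This form includes risks weighted by estimated density ratios or by kernel mean matching. It also allows instance-dependent combinations of the sources, provided that they are computed without labels.

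**Theorem 4.3.** *For every $S$, there is a covariate shift model with $B=2$ and binary labels such that the following holds for the classifier $h\equiv+1$.*

*(i) If $n\le2^{S/4}$, every estimator (4) has $(S+1)\,\mathbb E|\tilde R(h)-R(h)|\ge1/64$ for some distribution in the model.*

*(ii) For all $n\ge2$ and every distribution in the model, the MRC estimate satisfies $(S+1)\,\mathbb E|\hat R(h)-R(h)|\le CS^3\log(2nS)/\sqrt n$.*

*Proof.* See Appendix C. ∎

The factor $S+1$ puts the errors on the scale of $R_{\rm te}$. In the construction, each source is biased on one of four regions. Unlabeled data do not reveal which one, but comparing labels across sources gives enough information to estimate the risk.

## 5 Conclusion

We characterized the shift models under which test risks can be estimated from labeled sources and unlabeled testing instances, for unrestricted marginals and for concave moment conditions. In these settings, double-weighted constraints are enough whenever any method succeeds. With multiple sources, checking many weightings can reduce the sample size exponentially. Two questions remain open: how to sharpen the polynomial characterization, and for which models the classifier can be computed efficiently.

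## A Prior Work

**Sufficient conditions.** Guarantees are available for known weights (Cortes et al., 2010), for restricted classes of covariate weights (Kim et al., 2022), and for identifiable label shift (Lipton et al., 2018; Garg et al., 2020). Mansour et al. (2008) combine sources using their known densities. He et al. (2022) and Tasche (2022) study a particular family of joint weights. The closest characterization we know is that of Cai et al. (2025), who determine when treatment effects are identifiable under outcome-dependent selection and give estimators under additional complexity assumptions. Our condition is necessary and sufficient for uniform estimation from finite samples.

**Lower bounds.** Hiding a correlation between weights and labels among many instances is an idea of Robins & Ritov (1997) and Ben-David & Urner (2012), and our lower bounds follow it. For one source and unrestricted bounded weights on $N$ instances, Zeng et al. (2024) show that consistent estimation needs order $N/\log N$ samples. Thus the nearly linear dependence of the sample size on $\mathrm{spl}$ in Theorem 4.1 cannot be improved for risk estimation, apart from logarithms. Mou et al. (2022) prove lower bounds in terms of the fat-shattering dimension of the outcome class.

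**Dimensions of several classes.** Hu & Peale (2023) introduced dimensions based on sets shattered by several classes, for comparative learning and related tasks. The dimension $\mathrm{sim}$ is of this type.

**Proof techniques.** Lemma B.1 extends the disambiguation argument of Alon et al. (2021) from two labels to arbitrary obstructions of bounded size. Aiyer et al. (2026) use disambiguation to obtain covers at the optimal scale, and Kerr & Li (2007) relate covers to product structure. The duality between weights and confusable pairs comes from estimation in convex models (Donoho, 1994; Juditsky & Nemirovski, 2009). We apply it separately at each block, so $\mathcal Q$ need not be convex. Using one statistic for each pair of candidates goes back to Yatracos (1985).

## B Proofs for Section 3

Let $\Sigma_1,\dots,\Sigma_m$ be alphabets with at most $M\ge2$ symbols, and let $r\ge2$. In each alphabet, designate some nonempty subsets of size at most $r$ as *obstructions*. A subset is *free* if it contains no obstruction.

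A *witness* for $\mathcal G\subseteq\prod_i\Sigma_i$ is a set $J\subseteq[m]$ together with obstructions $\Omega_i$, $i\in J$, such that every element of $\prod_{i\in J}\Omega_i$ is the restriction of a string in $\mathcal G$. The empty set $J$ is a witness exactly when $\mathcal G\neq\emptyset$.

**Lemma B.1.** *Suppose $\mathcal G\ne\emptyset$ and every witness has $|J|\le d$. Let $u=r^2d\log(mM+1)$. There is a list of at most $(mM+1)^u$ sequences $(F_1,\dots,F_m)$ of free sets with the following property. For each $g\in\mathcal G$, some listed sequence has $g_i\in F_i$ for all but at most $u$ indices.*

*Proof.* For $\mathcal G'\subseteq\mathcal G$, let $W_i(\mathcal G')$ be the set of its witnesses with $J\subseteq\{i,\dots,m\}$, and let $\mathcal G'_{i,a}=\{g\in\mathcal G':g_i=a\}$. Define

$$F_i(\mathcal G')=\big\{a\in\Sigma_i:\ |W_{i+1}(\mathcal G'_{i,a})|>(1-1/r)\,|W_i(\mathcal G')|\big\}.$$

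We first show that this set is free. Write $N=|W_i(\mathcal G')|$ and $N'=|W_{i+1}(\mathcal G')|$, and suppose that the set contains an obstruction $\Omega$. For each $a\in\Omega$, fewer than $N'-(1-1/r)N$ members of $W_{i+1}(\mathcal G')$ fail to be witnesses for $\mathcal G'_{i,a}$. The number that are witnesses for all $a\in\Omega$ therefore exceeds

$$N'-r\big(N'-(1-1/r)N\big)=(r-1)(N-N')\ge N-N'.$$

Appending $(i,\Omega)$ to them gives distinct members of $W_i(\mathcal G')\setminus W_{i+1}(\mathcal G')$. That set has exactly $N-N'$ members, a contradiction.

Now scan a string $g$ from left to right, starting with $\mathcal G'=\mathcal G$. At index $i$, output $F_i=F_i(\mathcal G')$. If $g_i\notin F_i$, record $(i,g_i)$ and replace $\mathcal G'$ by $\mathcal G'_{i,g_i}$.

The count $|W_i(\mathcal G')|$ starts at no more than $(mM^r+1)^d\le(mM+1)^{rd}$. It never increases, and each record multiplies it by at most $1-1/r$. It remains at least one because $g\in\mathcal G'$. Hence there are at most $u$ records. The records determine the output, so at most $(mM+1)^u$ outputs occur. ∎

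***Proof of Theorem 3.2.*** Write $\ell_i=\ell_{h,\mathbf x_i}$. For each block, choose a maximal set of profiles of mechanisms in $\mathcal Q$ whose pairwise 1-norm distances exceed $\gamma/L$. It is a $(\gamma/L)$-net, and a volume comparison bounds its size by $(3L/\gamma)^{bk}$.

Let $\Sigma_i$ consist of the ordered pairs of net points and an extra symbol $*$. To each $(q,q')\in\mathcal Q^2$ we associate a string. Its $i$-th symbol is the pair of nearest net points if both mechanisms admit $\mathbf x_i$, and is $*$ otherwise. Let $\mathcal G$ be the set of these strings.

A vector $\phi_i\in[-L,L]^{b(S|\mathcal Y|+1)}$ *fits* the pair $(a,a')$ if

$$\ell_i(a-a')\le\gamma+\phi_i^{\rm T}O(a-a').$$

The obstructions are the sets of at most $r=bk$ pairs that no single vector fits. The vectors fitting one pair form a convex set, and $r\ge b(S|\mathcal Y|+1)+1$. By Helly's theorem, all the pairs in a free set are fitted by one vector.

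For an obstruction $\Omega$, the minimax theorem gives

$$\gamma<\min_{\phi_i}\max_{(a,a')\in\Omega}\big[\ell_i(a-a')-\phi_i^{\rm T}O(a-a')\big]=\max_{(\bar a,\bar a')\in\operatorname{conv}\Omega}\big[\ell_i(\bar a-\bar a')-L\|O(\bar a-\bar a')\|_1\big].$$

Given a witness, let $A_i$ and $A_i'$ be the two projections of $\Omega_i$. The last display proves (C2). Property (C1) holds because every selection from the obstructions is realized by a string, and obstructions do not contain $*$. Thus every witness has $|J|\le d$.

Apply Lemma B.1 with $M=(3L/\gamma)^{2bk}+1$. Both $u$ and $u\log(mM+1)$ are at most $V$. Form $\mathcal C_h$ by replacing each free set in each listed sequence with a vector that fits its pairs. Passing from the net points back to the actual profiles adds at most $(1+L)\,2\gamma/L\le4\gamma$, which proves (2). ∎

***Proof of Theorem 3.3.*** Let $q^*$ be the true mechanism. Each of the following events has probability at least $1-\delta/3$.

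1. We have $|\tau_\phi-\mathbb E_{q^*}\tau_\phi|\le\lambda$ for all $\phi\in\mathcal C$. Indeed, given the instances, $\mathcal C$ is fixed and the summands of $\tau_\phi$ are independent, so Hoeffding's inequality and a union bound apply.
2. The mechanism $q^*$ admits at least $(1-\bar\rho)m$ blocks, again by Hoeffding's inequality.
3. We have $\sup_h|\hat R_{q^*}(h)-R(h)|\le C\sqrt{\log(\Pi_{\mathcal H}(n)/\delta)/n}$. This is the standard uniform bound for $[0,1]$-valued functions with at most $\Pi_{\mathcal H}(n)$ restrictions to any $n$ points.

On these events $q^*\in\mathcal U$. Take $q,q'\in\mathcal U$ and $h\in\mathcal H$, and let $\phi$ be given by Theorem 3.2. Inequality (2) holds outside at most $2\bar\rho m+V$ blocks. On those blocks it fails by at most $1+2L\le3L$. Averaging over the blocks and using the constraints in (3),

$$\hat R_q(h)-\hat R_{q'}(h)\le5\gamma+2\lambda+3L(2\bar\rho+V/m).$$

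If $V>m$, the theorem is trivial. Otherwise $V/m\le\sqrt{bV/n}$. Applying the last display with $q^*$ in each position and adding event 3 gives the first claim. The second follows because $h^{\mathcal U}$ minimizes $\hat R$. ∎

***Proof of Theorem 3.4.*** Take $d\ge100n^2$ confounded blocks with their classifier $h$, and write $\ell_i=\ell_{h,\mathbf x_i}$. Let $\mu$ be the average of the empirical distributions of the blocks.

The first prior draws independent $a_i\in A_i$ with means $\bar a_i$ and selects a mechanism $q$ by (C1). Convexity gives $\mu\in\mathcal M_q$. The second prior is defined in the same way from $A_i'$ and $\bar a_i'$. We generate each sample by choosing a block and a position uniformly, and we reveal both choices to the estimator.

Under either prior, replacing the profiles of $q$ by the selected vectors changes the law of the data by at most $n\gamma/(2L)$ in total variation. After this replacement, and given $n$ distinct block indices, the observations are independent with laws $O\bar a_i$ or $O\bar a_i'$. By (C2), $\|O(\bar a_i-\bar a_i')\|_1\le1/L$. The total variation distance between the two laws of the data is therefore at most

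$$\frac{n\gamma}L+\frac{n^2}{2d}+\frac n{2L}\le0.08 .$$

Let $\bar R=\frac1d\sum_i\ell_i(\bar a_i)$ and $\bar R'=\frac1d\sum_i\ell_i(\bar a_i')$, so that $\bar R-\bar R'\ge\gamma$. By Le Cam's two-point inequality, under one of the priors the estimator has expected distance at least $0.46\gamma$ from the corresponding value.

Under either prior, independence shows that the expected distance between $R(h)$ and that value is at most $\gamma/L+1/(2\sqrt d)\le\gamma/10$. Hence $\mathrm{Err}_n\ge0.36\gamma$. ∎

## C Proofs for Section 4

In the covariate shift model, the domain probabilities satisfy

$$\frac1{B(S+1)}\le q(0|x)\le\frac B{S+1},\qquad\frac1{B^2(S+1)}\le q(s|x)\le\frac{B^2}{S+1}.\tag{5}$$

***Proof of Theorem 4.1.*** Set $\gamma=9B^2t/(S+1)$ and $L=9B^5$. If $\gamma>1$, the claim is trivial. Otherwise, we show that

$$d_1(\gamma,L)\le2\,\mathrm{spl}(t).\tag{6}$$

The result then follows from Theorem 3.3 with $b=1$ and $\rho=0$, together with (5).

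Let $x_1,\dots,x_d$ be confounded, and fix $s$. Every profile $a$ has a weight $w(a)$ with $a(0,\cdot)=w(a)\,a(s,\cdot)$. We claim that, for each $i$, this weight varies by more than $4t$ on $A_i$ or on $A_i'$.

Suppose not. Then the weight is within $2t$ of some $c\in[1/B,B]$ on $A_i$, and of some $c'\in[1/B,B]$ on $A_i'$. Put $\varepsilon=2tB^2/(S+1)$ and $\omega=\|O(\bar a_i-\bar a_i')\|_1$. By (5) and convexity, $\|\bar a_i(0,\cdot)-c\,\bar a_i(s,\cdot)\|_1\le\varepsilon$, and likewise for $\bar a_i'$ and $c'$. Thus

$$\bar a_i(0,\cdot)-\bar a_i'(0,\cdot)=(c-c')\,\bar a_i(s,\cdot)+\xi,\qquad\|\xi\|_1\le2\varepsilon+B\omega .$$

The sum of the left side over labels is observable, so $|c-c'|\,\|\bar a_i(s,\cdot)\|_1\le\omega+\|\xi\|_1$. Consequently,

$$\ell_{h,x_i}(\bar a_i-\bar a_i')\le\omega+2\|\xi\|_1\le4\varepsilon+3B\omega<\gamma+L\omega,$$

which contradicts (C2) and proves the claim.

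Divide the indices into two groups, according to whether the large variation occurs on $A_i$ or only on $A_i'$. If $\|q[x_i]-a\|_1\le\gamma/L$, then (5) gives $|w_s(x_i)-w(a)|\le B^3(S+1)\gamma/L=t$. By (C1), each group is $t$-shattered by $\mathcal W_s$, with levels at the midpoints of the extreme weights.

A group cannot contain the same instance twice, since the two opposite sign choices would force each of its two levels to exceed the other. Hence there are at least $d/2$ distinct instances, and for every $s$ they form a union of two shattered sets. This proves (6). ∎

***Proof of Theorem 4.2.*** *Step 1: fixing the values of the weights.* Let $U$ have $N$ points and be $t$-shattered by every $\mathcal W_s$. For each $s$ and each sign vector $\epsilon_s$, choose a function $w_s^{\epsilon_s}$ that realizes it. Let $\zeta=1/(BN)$. For each $x$, $s$, and sign, round the values that occur to a $\zeta$-net chosen among those values. The net has at most $B^2N+1$ points.

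To each array $(\epsilon_1,\dots,\epsilon_S)$ we associate a string indexed by $U$. Its symbol at $x$ lists the $S$ signs and the $S$ rounded values, so we can take $M=(2B^2N+2)^S$. The obstructions are the sets of at most $S+1$ symbols in which both signs occur for every source. In a nonempty free set, some source has a constant sign.

Let $d$ be the largest size of a witness, and apply Lemma B.1. A uniformly random array agrees with a given sequence of free sets outside $u$ indices with probability at most $2^{-N}(N+1)^u$. Since the list covers all arrays, $2^N\le(NM+1)^{2u}$. Therefore

$$d\ge\frac{c_BN}{S^4\log^2(2N)}.$$

A largest witness gives a set $J$ of $d$ instances and values $w_s^\pm(x)\in[1/B,B]$ with $w_s^+(x)-w_s^-(x)\ge2t$. For each $s$, every selection of these values on $J$ is within $\zeta$ of a member of $\mathcal W_s$.

*Step 2: two indistinguishable priors.* Let $\theta=t/B$, so that $w_s^-/w_s^+\le1-2\theta\le(1-\theta)/(1+\theta)$. At each $x\in J$, consider a random sign $\xi$ with mean $\theta$ and random variables $v_s\in\{1/w_s^-,1/w_s^+\}$. Set $v_s=1/w_s^-$ when $\xi=-1$. When $\xi=+1$, give $v_s$ conditional mean $\frac{1-\theta}{(1+\theta)w_s^-}$. Then $\mathbb E[\xi v_s]=0$. Put $v_0=1$, $Z=\sum_{z=0}^Sv_z$, and $\bar Z_x=\mathbb EZ\le B(S+1)$.

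Choose a uniform sign $e$. Independently at each $x\in J$, draw $(\xi,v)$ from the distribution above tilted by $Z/\bar Z_x$. Assign to $x$ the label $e\xi$ and the domain probabilities $v_z/Z$, and let $\mu$ be uniform on $J$. Given $e$, the mean local distribution is

$$\bar a_x(s,y)=\frac{\mathbb Ev_s}{2\bar Z_x},\qquad\bar a_x(0,y)=\frac{1+ey\theta}{2\bar Z_x}.$$

Its observable part does not depend on $e$. By Step 1, a mechanism in the model matches all the drawn local distributions within total variation $B\zeta=1/N$.

Consider the $n$ training samples and one additional sample. Given $e$, their law is within total variation

$$\frac{n+1}N+\binom{n+1}2\frac1d\le\frac{(n+1)^2}d$$

of independent sampling from the mean distributions. Under the latter, the observed training data are independent of $e$. The learner then has average risk $\frac1d\sum_x1/(2\bar Z_x)$, whereas the constant classifier $e$ has risk $\frac1d\sum_x(1-\theta)/(2\bar Z_x)$.

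The average excess of $R$ in the actual experiment is thus at least

$$\frac\theta{2B(S+1)}-\frac{2(n+1)^2}d\ge\frac\theta{4B(S+1)},$$

by the assumption on $N$. Some mechanism attains this expected excess. Dividing by $\pi_0\le B/(S+1)$ gives $t/(4B^3)$. ∎

***Proof of Theorem 4.3.*** Let $\mathcal X$ have $N=\lfloor2^{S/2}\rfloor$ points, and draw independent uniform colorings $\kappa_s:\mathcal X\to[4]$. The probability that some six points use at most two colors in every coloring is at most $N^6(6\cdot2^{-6})^S\le(3/4)^S$. Fix colorings for which this does not happen. Let $\mathcal W_s$ contain all functions $\mathcal X\to[1/2,2]$ that equal $1$ outside some color class of $\kappa_s$.

*Proof of (ii).* On a shattered set, the signs can be chosen to exclude the value $1$ at every point. A set shattered by $\mathcal W_s$ is therefore monochromatic under $\kappa_s$, and $\mathrm{spl}(t)\le5$ for all $t$. Apply Theorem 4.1 with $\mathcal H=\{h\}$, $t=n^{-1/2}$, and $\delta=1/n$.

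*Proof of (i).* Let $\mu$ be uniform. In the first experiment, all weights equal $1$ and the label is $+1$ with probability $9/16$. Hence $R(h)=7/(16(S+1))$.

In the second experiment, draw independent uniform colors $j_1,\dots,j_S$, and set

$$v_0=1,\qquad v_s(x,y)=1+\tfrac y2\,\mathbf 1\{\kappa_s(x)=j_s\},\qquad Z(x,y)=\sum_{z=0}^Sv_z(x,y).$$

Independently for each $x$, choose its label $y_x$ with $\mathbb P\{y_x=y\}=Z(x,y)/(2(S+1))$. Let $q(z,y_x|x)=v_z(x,y_x)/Z(x,y_x)$. This mechanism belongs to the model, because $1/v_s\in\{2/3,1,2\}$ and $v_s=1$ outside one color class.

Given the colors, the mean of $q(z,y|x)$ is $v_z(x,y)/(2(S+1))$. In particular, $\mathbb ER(h)=8/(16(S+1))$.

Let $E$ be the event that the sampled instances are distinct. It is independent of the mechanism, and $\mathbb P(E)\ge1/2$ because $n^2\le N$. Given $E$, the pairs $(x_l,z_l)$ have the same law in both experiments and are independent of the colors $j_s$. Given these pairs, each observed label in the second experiment equals $+1$ with probability $\frac12+\frac14\cdot\frac14=\frac9{16}$.

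Since (4) is affine in the label indicators, $\mathbb E[\tilde R(h)\mid E]$ is the same in both experiments. The two values of $\mathbb E[\tilde R(h)-R(h)\mid E]$ therefore differ by $1/(16(S+1))$. In one of the experiments, the expected absolute error is at least

$$\frac{\mathbb P(E)}{32(S+1)}\ge\frac1{64(S+1)},$$

and some mechanism in the model attains this error. ∎
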